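# Approximating Markov Decision Processes with Polynomial Horizon Is as Hard as Any Problem in P

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that approximating the optimal value of a Markov decision process (MDP) within a constant additive error is P-complete, even when the horizon is a small power of the number of states. Precisely, a Boolean circuit with $n$ gates and depth $d$ can be reduced in logarithmic space to an MDP with polynomially many states and horizon $O(d\log^3 n)$, whose value is 1 if the circuit outputs 1 and at most $1/n$ otherwise. The classical reduction has an exponentially small gap. As a consequence, value iteration has the best possible exponent of the horizon among parallel algorithms with polynomial work, up to subpolynomial factors in the number of states, unless every problem in P has parallel time $n^\eta$ for all $\eta>0$. The gap carries over to the LP relaxations of six classical NP-hard problems, which are therefore P-hard to solve with inverse-polynomial relative error.

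## 1 Introduction

Linear programs that arise in applications usually have special structure, and one hopes to exploit it. Průša and Werner [13] showed that for many LP relaxations this hope is limited: solving them is as hard as general linear programming, and it is P-complete. These results concern exact solutions. The P-completeness proof starts from the circuit LP of Trevisan and Xhafa [14], in which an error can double at every gate. It therefore says nothing about a user who needs only a few digits of the answer.

A good test case is the linear program of a *Markov decision process* (MDP), where a controller steers a random walk for $H$ steps and maximizes the probability of reaching a target. This LP is unusually benign. Errors only add up along the horizon, and value iteration solves it in $H$ parallel rounds. Papadimitriou and Tsitsiklis [12] proved that MDPs are P-complete, by letting the controller choose at OR gates and a coin choose at AND gates. For a circuit of depth $d$, this separates value 1 from value at most $1-2^{-d}$. Restarting the walk enlarges the gap, but it makes the horizon exponential.

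This leaves open whether a rough estimate of the value, for a polynomial horizon, can be computed in far fewer than $H$ rounds. The hope is reasonable. Without a controller, the problem is matrix powering. Without coins, it is graph reachability. Both take polylogarithmic parallel time.

We show that the combination of the two is as hard as any polynomial-time computation. A circuit with $n$ gates and depth $d$ reduces in logarithmic space to an MDP with horizon $O(d\log^3 n)$ whose value is either 1 or at most $1/n$. Thus, up to logarithmic factors, horizon is the same resource as parallel time. Estimating the value within a constant is P-complete, and finding a nearly optimal policy is P-hard. A polynomial-work algorithm with parallel time $H^{1-\gamma}N^{o(1)}$ on $N$ states, for any fixed $\gamma>0$, would solve every problem in P in parallel time $n^\eta$ for every $\eta>0$. This covers methods that invert a matrix in each iteration, such as policy iteration and interior point methods. The size of our MDP is a polynomial of high degree, so we make no claim about sequential time.

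The closest earlier results concern interactive proofs. An MDP of polynomial size corresponds to a log-space verifier whose entire configuration is visible to the prover; see Condon [2] for this model. Fortnow and Lund [5] gave such verifiers, running in polynomial time, for NC. For P their space bound is $o(\log^2 n)$, which gives MDPs of quasi-polynomial size. Goldwasser, Kalai and Rothblum [6] obtained public-coin log-space verifiers for all of P, but their protocol does not yield an MDP of polynomial size. When $d=n^{\Omega(1)}$, its messages are polynomials of degree $n^{\Omega(1)}$, and each must be fixed before the prover learns where it will be evaluated. A verifier can arrange this by rereading the message, or by concealing the point while it reads. In an MDP the state is the only memory and nothing in it is concealed, so the whole message would have to be stored.

For linear programs, Kalai, Raz and Regev [9] derived hardness of approximation from no-signaling proofs, under quasi-polynomial reductions. In the other direction, packing and covering LPs can be solved with relative error $\varepsilon$ in parallel time polynomial in $1/\varepsilon$ and the logarithm of the size [10], and the dependence on $1/\varepsilon$ is now nearly linear [3].

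We borrow the sum-check protocol [11], the layer-by-layer scheme of [6], and the powering construction of [1]. The new ingredients are a fingerprint that is built from coins of constant size, and a way to follow its construction with $O(\log n)$ visible bits. An unlucky coin only delays this construction, much as a wrong answer only delays the backtracking search of [4].

The rest of the paper has four parts. In §2 we define MDPs and relate them to verifiers. In §3 we reduce circuits to MDPs. In §4 we transfer the gap to the LP relaxations of [13], and in §5 we collect the hardness results.

## 2 Markov Decision Processes

Since we prove hardness, we use a restricted form of MDP. A *process* is an acyclic digraph with a start node and two sinks, $\mathsf{acc}$ and $\mathsf{rej}$. Every other node $u$ has two successors $u',u''$, possibly equal, and is either a *choice node* or a *chance node*. We define

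$$\operatorname{val}(\mathsf{acc})=1,\qquad \operatorname{val}(\mathsf{rej})=0, \tag{2.1a}$$

$$\operatorname{val}(u)=\max\{\operatorname{val}(u'),\operatorname{val}(u'')\}\quad\text{at a choice node}, \tag{2.1b}$$

$$\operatorname{val}(u)=\tfrac12(\operatorname{val}(u')+\operatorname{val}(u''))\quad\text{at a chance node}. \tag{2.1c}$$

The *value* of the process is that of its start node. A *policy* selects a successor of every choice node, and the value is the greatest probability with which a policy reaches $\mathsf{acc}$. The *horizon* is the length of a longest path.

A problem has *parallel time* $T$ if it is solved by log-space uniform Boolean circuits with bounded fan-in, polynomial size and depth $O(T)$. For processes, the circuit may depend on the number $N$ of nodes and on a bound $H$ on the horizon. Value iteration applies (2.1) to all nodes $H$ times. With $O(\log N)$-bit numbers, it achieves any constant error in parallel time $H\log N$.

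**2.1 From Verifiers to Processes.** An *open verifier* has read-only access to an input of size polynomial in $n$, and keeps a configuration of $O(\log n)$ bits. In each *move* it receives one bit, either from a prover or from a fair coin. The source of the bit, the next configuration, and the decision to accept or reject are computable in space $O(\log n)$. The prover sees every coin as soon as it is tossed.

**Proposition 2.1.** *Let an open verifier halt within $H\le n^{O(1)}$ moves. From its input and $H$, one can construct in logarithmic space a process with horizon at most $H$ whose value is the greatest acceptance probability over all provers.*

*Proof.* The nodes are the pairs of a configuration and a move counter. Halting configurations are replaced by the sinks. Malformed configurations, and non-halting ones with counter $H$, are replaced by $\mathsf{rej}$. Backward induction on the counter shows that the greatest acceptance probability from each node satisfies (2.1). □

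**2.2 Circuits.** A *circuit* has $n$ gates, each of which is a constant or the NAND of two earlier gates. It is given together with a bound $d\in\{1,\dots,n\}$ on its depth. Deciding whether the last gate outputs 1 is P-complete under log-space reductions [7].

Let $F$ be the field with $q=64$ elements. We describe the computation by vectors $x^{(0)},\dots,x^{(d)}\in F^w$, where $w\ge n+1$ is fixed in §3. They have one coordinate for each gate and one coordinate $x_0$ that always equals 1. Any remaining coordinates are zero. In $x^{(0)}$, the constant gates have their values and the other gates are 0. To obtain $x^{(i+1)}$ from $x^{(i)}$, we update all gates simultaneously. Then $x^{(d)}$ contains the output of the circuit.

Since $1=x_0^2$ and $\operatorname{NAND}(x_j,x_k)=x_0^2+x_jx_k$, every coordinate of $x^{(i+1)}$ is a quadratic form in $x^{(i)}$. Hence for each $g\in F^w$ there is a matrix $Q_g$, computable from $g$ and the circuit in logarithmic space, such that

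$$\langle g,x^{(i+1)}\rangle=\langle Q_gx^{(i)},x^{(i)}\rangle. \tag{2.2}$$

## 3 Reduction from Circuits to Processes

Our verifier holds a list of *claims*. A claim is an equation $f=a$, where $a\in F$ is stored and $f\in F$ is a quantity determined by the circuit and the stored data. The verifier usually cannot evaluate $f$. It repeatedly replaces claims about $x^{(i+1)}$ by claims about $x^{(i)}$, in such a way that some claim stays false if one was false before. This must succeed with probability $1-n^{-\Omega(1)}$, and the new claims must be described by $O(\log n)$ fresh coins.

The multilinear sum-check protocol would store $\log n$ coins of $\log n$ bits each. We use coins of constant size instead. Each of them can cancel an error with constant probability, so the verifier also keeps fallback claims, graded by how far they lag behind. In §3.1 and §3.2 we arrange that all fallbacks involve only polylogarithmically many quantities. In §3.3 we compress them to a constant number of claims per lag.

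We fix the following parameters:

- $\Lambda=\lceil 6\log_2 n\rceil$ and $L=2\Lambda$;
- $h=2^b$ is the least power of two greater than $L$, and $J=2b$;
- $m$ is the least integer with $h^m\ge n+1$, and $w=h^m$;
- $R=m(J-1)$.

By adding dummy gates we may assume that $n$ is large. Since $R<2\log_2(n+1)+2b$, we then have

$$R\le\Lambda,\qquad 2\Lambda+2\le h\le 4\Lambda. \tag{3.1}$$

We write $[h]=\{0,\dots,h-1\}$ and index the coordinates of $F^w$ by $[h]^m$.

**3.1 The Fingerprint.** For $r\in F^4$ and a matrix $B$ with $4a$ rows, let $r*B=(I_a\otimes r^{\mathsf T})B$. This operation, *folding*, replaces each group of four consecutive rows by one linear combination of them.

A *tape* is a sequence $r_1,\dots,r_L\in F^4$. Below, $0\le t\le L$, and every matrix with argument $t$ depends only on $r_1,\dots,r_t$. Let $\Pi(t)$ be the diagonal 0-1 matrix indexed by the pairs $(\tau,i)\in[h]^2$, with ones exactly where $\tau\le t$.

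For $1\le j\le J$ we define a matrix $B_j(t)$ with $2^j$ rows and $h^2$ columns. Set $B_1(t)=0$ and $B_J(t)=\Pi(t)$. For $1<j<J$, set $B_j(0)=0$ and

$$B_j(t+1)=\begin{bmatrix} r_{t+1}*B_{j+1}(t)\\ B_{j-1}(t)\end{bmatrix}. \tag{3.2}$$

Let $C(t)$ have rows indexed by $[h]$. Its row $\tau$ is $r_\tau*B_2(\tau-1)$ if $1\le\tau\le t$, and is zero otherwise. Finally, let $G_0(t)$ be the unit column vector $e_0\in F^h$, and for $1\le l\le m$ set

$$G_l(t)=C(t)\,(G_{l-1}(t)\otimes I_h),\qquad A_{l,j}(t)=B_j(t)\,(G_{l-1}(t)\otimes I_h). \tag{3.3}$$

The columns of these matrices are indexed by $[h]^l$. The rows $\tau>t$ of every $G_l(t)$ vanish, so

$$A_{l,J}(t)=G_{l-1}(t)\otimes I_h. \tag{3.4}$$

We write $G=G_m(L)$, and call $Gx\in F^h$ the *fingerprint* of $x\in F^w$.

**Remark 1.** One can picture stage $l$ as a chain of buffers $j=J,\dots,2$. The top buffer holds everything that $h$ copies of stage $l-1$ have produced so far. At each step, a buffer sends a folded copy of itself down and an intact copy up, and the bottom buffer emits one symbol. The top buffer needs no copies, because it already determines the others. The lowest nonzero buffer thus drifts downwards.

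**Lemma 3.1.** *Let $t<L$, $1\le l\le m$ and $r=r_{t+1}$.*

(a) *$G_l(t)$ is obtained from $G_l(t+1)$ by setting row $t+1$ to zero. That row of $G_l(t+1)$ equals $r*A_{l,2}(t)$.*

(b) *For $1<j<J$, the upper half of $A_{l,j}(t+1)$ is $r*A_{l,j+1}(t)$ and the lower half is $A_{l,j-1}(t)$.*

(c) *$A_{l,j}(t)=B_j(t)A_{l,J}(t+1)$ for all $j$.*

*Moreover, the entries of $B_j(t)$ and $G$ are computable from the tape in space $O(\log n)$.*

*Proof.* Induction on $t$ gives $B_j(t)=B_j(t)\Pi(t)$, and hence $C(t)=C(t)\Pi(t)$.

We now use induction on $l$. The first assertion of (a) holds trivially for $l=0$. If it holds for $l-1$, then

$$\Pi(t)(G_{l-1}(t+1)\otimes I_h)=G_{l-1}(t)\otimes I_h.$$

Therefore (3.3) remains true when $G_{l-1}(t)$ is replaced by $G_{l-1}(t+1)$. Now (a) follows from the definition of $C$, (b) from (3.2), and (c) from (3.4).

Each column of the stacked matrices $B_j(t)$ obeys an affine recurrence of dimension $O(h^2)$. Column $(i_1,\dots,i_m)$ of $G$ equals $C_{i_m}\cdots C_{i_1}e_0$, where $C_i$ consists of the columns $(\tau,i)$, $\tau\in[h]$, of $C(L)$. In both cases we need a product of $O(h)$ matrices of order $O(h^2)$ over $F$. Recursive halving computes an entry of such a product in space $O(\log^2h)=O(\log n)$. □

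**3.2 Blocks and Lags.** Fix vectors $x,u_1,\dots,u_K\in F^w$ with $K\le21\Lambda$. We use two tapes, and mark everything derived from the second one by a prime. For $0\le l\le m$, define the matrix $M_{l,k}$ by

$$M_{l,k}[\alpha,\beta]=\sum_{\omega\in[h]^{m-l}}u_k[\alpha,\omega]\,x[\beta,\omega],\qquad \alpha,\beta\in[h]^l.$$

Thus $M_{0,k}=\langle u_k,x\rangle$ and $M_{m,k}=u_kx^{\mathsf T}$. For $l<m$ we have $M_{l,k}[\alpha,\beta]=\sum_iM_{l+1,k}[(\alpha,i),(\beta,i)]$. By (3.4), at any one time,

$$(G_lM_{l,k}G_l'^{\mathsf T})[\tau,\tau]=\sum_{i\in[h]}(A_{l+1,J}M_{l+1,k}A_{l+1,J}'^{\mathsf T})[(\tau,i),(\tau,i)]. \tag{3.5}$$

The pair $(l,j)$, where $1\le l\le m$ and $2\le j\le J$, has *height* $s=(m-l)(J-1)+j-1$. This numbers the pairs by $1,\dots,R$. The pair $(1,J)$ is the highest, and $(l+1,J)$ lies directly below $(l,2)$. Define

$$W_{s,k}(t)=A_{l,j}(t)M_{l,k}A'_{l,j}(t)^{\mathsf T},\qquad W_{0,k}(t)=G_m(t)M_{m,k}G'_m(t)^{\mathsf T}.$$

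Cut all these matrices into $4\times4$ *blocks*, a block of $W_{s,k}(t)$ having height $s$. By (3.1), there are at most $(R+1)Kh^4/16\le h^6$ blocks. We number them independently of $t$.

For an integer $\lambda\ge0$, let $Z_\lambda(t)[i]$ be the $i$th block if its height is at most $\max\{0,R-t+\lambda\}$, and the zero matrix otherwise. A *form of lag $\lambda$ at time $t$* is an $F$-linear combination of the entries of $Z_\lambda(t)$. It is also a form of every greater lag at time $t$.

**Lemma 3.2.**

(a) *Each $\langle u_k,x\rangle$ is a form of lag $0$ at time $0$.*

(b) *Let $t<L$ and $Z=Z_\lambda(t)[i]$. At time $t+1$, the quantity $r_{t+1}^{\mathsf T}Zr'_{t+1}$ is a form of lag $\lambda$, and every entry of $Z$ is a form of lag $\lambda+2$.*

(c) *A form of lag $\lambda<\Lambda$ at time $L$ is a linear combination of the entries of the matrices $(Gu_k)(G'x)^{\mathsf T}$.*

*The coefficients in* (a) *and* (b) *do not depend on $x$ or $u_k$. Those in* (a) *are fixed, those in* (b) *depend only on the first $t+1$ symbols of the tapes, and all are computable in space $O(\log n)$.*

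*Proof.* Part (a) is (3.5) with $l=\tau=0$. In (c) we have $R-L+\lambda<0$, so only blocks of height 0 occur.

For (b), let $Z$ be a block of $W_{s,k}(t)$. If $s=0$, Lemma 3.1(a) shows that each entry of $Z$ is zero or an entry of $W_{0,k}(t+1)$, and both assertions follow.

Let $s\ge1$ be the height of $(l,j)$, so that $s\le R-t+\lambda$. It suffices to express, at time $t+1$, the folded quantity by blocks of height $s-1$ and the entries of $Z$ by blocks of height at most $s+1$.

The folded quantity is an entry of

$$(r_{t+1}*A_{l,j}(t))\,M_{l,k}\,(r'_{t+1}*A'_{l,j}(t))^{\mathsf T}.$$

If $j>2$, this matrix is a submatrix of $W_{s-1,k}(t+1)$, by Lemma 3.1(b). If $j=2$, it is the entry $(t+1,t+1)$ of $G_lM_{l,k}G_l'^{\mathsf T}$ at time $t+1$, by Lemma 3.1(a). For $l=m$ this is an entry of $W_{0,k}(t+1)$. For $l<m$ it is a sum of entries of $W_{s-1,k}(t+1)$, by (3.5).

If $j\le J-2$, then $W_{s,k}(t)$ is a submatrix of $W_{s+1,k}(t+1)$, by Lemma 3.1(b). If $j\ge J-1$, the height $s^*$ of $(l,J)$ is at most $s+1$, and Lemma 3.1(c) gives

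$$W_{s,k}(t)=B_j(t)W_{s^*,k}(t+1)B'_j(t)^{\mathsf T}.$$

All coefficients used are 0, 1, or products of an entry of $B_j(t)$ and an entry of $B'_j(t)$. □

**3.3 Refreshing the Claims.** In this subsection $t$ is fixed and omitted. Consider a list of claims about forms, each labeled with a lag in $\{0,\dots,\Lambda-1\}$. The *level* of the list is the least lag of a false claim, or $\Lambda$ if all claims are true.

**Lemma 3.3.** *Let an open verifier hold at most $21\Lambda$ such claims, with coefficients computable from its configuration in space $O(\log n)$. In $O(\log^2n)$ moves it can either reject, or replace them by $16\Lambda$ new claims. For each $\lambda<\Lambda$, there are 16 new claims of lag $\lambda$, concerning the entries of a matrix*

$$Y_\lambda=\sum_i c_{\lambda,i}\,Z_\lambda[i],\qquad c_{\lambda,i}\in F. \tag{3.6}$$

*The coefficients $c_{\lambda,i}$ are computable in space $O(\log n)$ from $O(\log n)$ fresh coins alone. Furthermore:*

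(a) *If all old claims are true, the prover can avoid rejection and make all new claims true.*

(b) *If the old level is $\lambda_0$ and $1\le a\le\Lambda-\lambda_0$, then, for every prover, the probability that there is no rejection and the new level is at least $\lambda_0+a$ is at most $(2/q)^a$.*

*Proof.* Let $E$ be the extension of $F$ of degree $3b$. It has $q^{3b}=h^{18}$ elements, so it can be constructed by exhaustive search in space $O(\log n)$. Fix $I\subseteq E$ of size $p=\lceil\sqrt h\rceil$, and index the blocks by $I^{12}$, padding with zero blocks. For a function $f$ on $I^{12}$, let $\tilde f$ be its interpolating polynomial over $E$, of degree less than $p$ in each variable. For matrices we interpolate entrywise, and $\langle\cdot,\cdot\rangle$ denotes the sum of entrywise products.

Divide the lags into $\lceil\Lambda/b\rceil$ groups, each of at most $b$ consecutive numbers. The verifier processes the groups one after another, and keeps the old claims until the end. For one group, it performs the following steps for all $\lambda$ in the group together, with common coins.

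1. Toss $\alpha\in E$. Add up the old claims of lag at most $\lambda$, multiplying the $k$th of them by $\alpha^k$. This gives one equation
$$\sum_{i\in I^{12}}\langle\Phi_\lambda[i],Z_\lambda[i]\rangle=a_\lambda$$
with computable coefficients $\Phi_\lambda[i]\in E^{4\times4}$. Let $P_\lambda=\langle\tilde\Phi_\lambda,\tilde Z_\lambda\rangle$.

2. For $j=1,\dots,12$, the prover sends for each $\lambda$ a polynomial of degree less than $2p$, which is supposed to be
$$z\mapsto\sum_{i\in I^{12-j}}P_\lambda(\rho_1,\dots,\rho_{j-1},z,i).$$
Store these polynomials in full, and reject unless each sums over $I$ to its $a_\lambda$. Then toss $\rho_j\in E$, and replace each $a_\lambda$ by the value of its polynomial at $\rho_j$.

3. Let $\rho=(\rho_1,\dots,\rho_{12})$. The prover sends matrices $T_\lambda\in E^{4\times4}$, which are supposed to be $\tilde Z_\lambda(\rho)$. Store them, and reject unless $\langle\tilde\Phi_\lambda(\rho),T_\lambda\rangle=a_\lambda$ for each $\lambda$.

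4. Toss $\beta\in E$ and a uniformly random $F$-linear map $\sigma\colon E\to F$. Define $Y_\lambda=\sigma(\beta^\lambda\tilde Z_\lambda(\rho))$, with $\sigma$ applied entrywise. The new claims are $Y_\lambda=\sigma(\beta^\lambda T_\lambda)$. Keep only their right-hand sides and $\rho,\beta,\sigma$.

Write $\tilde Z_\lambda(\rho)=\sum_i\ell_i(\rho)Z_\lambda[i]$, where $\ell_i$ are the Lagrange polynomials. The entries of $Z_\lambda[i]$ lie in $F$, so (3.6) holds with $c_{\lambda,i}=\sigma(\beta^\lambda\ell_i(\rho))$.

A finished group occupies $O(b)$ bits, so all finished groups occupy $O(\log n)$ bits. The current group needs $O(b^2p)=o(\log n)$ bits and moves. This proves the bounds on space and moves. Part (a) holds for the prover who always sends what is supposed to be sent.

For (b), fix a group and condition on everything that happened before it. Let $D$ be a nonempty set of lags in the group, all at least $\lambda_0$. We bound the probability that there is no rejection and all new claims with lags in $D$ are true.

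Let $\lambda\in D$. The equation of Step 1 involves a false claim, so it is true for at most $21\Lambda$ values of $\alpha$. Suppose that $a_\lambda$ is incorrect before a round of Step 2 and the check passes. Then the polynomial sent is incorrect, and it agrees with the correct one at fewer than $2p$ points. If $a_\lambda$ is still incorrect in Step 3 and the check passes, then $T_\lambda\ne\tilde Z_\lambda(\rho)$. Thus, apart from an event of probability at most $b(21\Lambda+24p)/|E|$, either the verifier rejects or $T_\lambda-\tilde Z_\lambda(\rho)$ has a nonzero entry $e_\lambda$ for every $\lambda\in D$.

These entries are fixed before $\beta$ is tossed. For each nonzero $(\mu_\lambda)\in F^D$, the sum $\sum_{\lambda\in D}\mu_\lambda e_\lambda\beta^\lambda$ is a nonzero polynomial in $\beta$ of degree less than $\Lambda$. So, apart from an event of probability at most $q^b\Lambda/|E|$, the elements $\beta^\lambda e_\lambda$ are linearly independent over $F$. In that case $\sigma$ vanishes on all of them with probability $q^{-|D|}$.

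Since $q^b=h^6$ and $|E|=q^{3b}$, the two exceptional events have total probability at most $q^{-b}$. The probability that we are bounding is therefore at most

$$q^{-b}+q^{-|D|}\le(2/q)^{|D|}.$$

The new level is at least $\lambda_0+a$ only if all new claims of lags $\lambda_0,\dots,\lambda_0+a-1$ are true. Multiplying the conditional bounds over the groups that meet this interval gives (b). □

**3.4 From Inner Products to Fingerprints.** We now combine the two preceding lemmas into a procedure, called a *pass*. It never evaluates $x$ or the vectors $u_k$.

**Proposition 3.1.** *Let an open verifier hold $K\le21\Lambda$ claims $\langle u_k,x\rangle=a_k$, where $x,u_k\in F^w$ are fixed beforehand. In $O(\log^3n)$ moves it can either reject, or obtain two fresh tapes together with*

- *$h$ claims, written jointly as $G'x=y$, and*
- *at most $17\Lambda$ claims about linear combinations of the entries of $Gu_1,\dots,Gu_K$, whose coefficients are computable in space $O(\log n)$ from $O(\log n)$ bits stored during the pass.*

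*If all initial claims are true, the prover can avoid rejection and make all final claims true. If some initial claim is false, then, for every prover, the probability that there is no rejection and all final claims are true is at most $n^{-3}$.*

*Proof.* By Lemma 3.2(a), we may give the initial claims lag 0 at time 0. For $t=0,\dots,L-1$, the verifier does the following.

1. Refresh the claims by Lemma 3.3, obtaining claims $Y_\lambda=\hat Y_\lambda$ for $\lambda<\Lambda$. Erase the old claims and the coins of the previous refresh.
2. Toss $r_{t+1},r'_{t+1}\in F^4$ and append them to the tapes.
3. Form the list for time $t+1$. For each $\lambda<\Lambda$, it contains the claim
$$r_{t+1}^{\mathsf T}Y_\lambda r'_{t+1}=r_{t+1}^{\mathsf T}\hat Y_\lambda r'_{t+1}$$
with lag $\lambda$. If $\lambda+2<\Lambda$, it also contains the 16 claims $Y_\lambda=\hat Y_\lambda$, with lag $\lambda+2$.

By (3.6) and Lemma 3.2(b), these lags are valid. The list has at most $17\Lambda$ claims. Their coefficients depend only on the tapes and the coins of the latest refresh, so the space does not grow with $t$.

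At time $L$, Lemma 3.2(c) shows that every claim concerns a linear combination of the entries of the matrices $(Gu_k)(G'x)^{\mathsf T}$. The prover now sends $y\in F^h$. The verifier substitutes $y$ for $G'x$ in all claims, and adds the claims $G'x=y$. If the latter are true, the substitution changes no truth value. So a list with a false claim becomes a list with a false claim. An honest prover keeps all claims true throughout.

It remains to bound the probability that the level at time $L$ is $\Lambda$. Let $X$ be $2^{\text{level}}$ while there has been no rejection, and 0 afterwards. If some initial claim is false, then initially $X=1$. By Lemma 3.3(b), Step 1 multiplies the conditional expectation of $X$ by at most

$$1+\sum_{a\ge1}2^{a-1}(2/q)^a=\frac{31}{30}.$$

Suppose that the level after Step 1 is $\lambda<\Lambda$. The matrix $\hat Y_\lambda-Y_\lambda$ is nonzero and is fixed before Step 2. Hence the folded claim of lag $\lambda$ is false with probability at least $(1-1/q)^2\ge1-2/q$. In any case the new level is at most $\lambda+2$: either a false claim is kept with that lag, or $\lambda+2\ge\Lambda$. If the level after Step 1 is $\Lambda$, it cannot increase. So Steps 2 and 3 multiply the conditional expectation of $X$ by at most $1+3\cdot2/q=35/32$.

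Since $\frac{31}{30}\cdot\frac{35}{32}<2^{1/4}$, the expectation of $X$ at time $L$ is at most $2^{L/4}=2^{\Lambda/2}$. By Markov's inequality, $X=2^\Lambda$ with probability at most $2^{-\Lambda/2}\le n^{-3}$. □

**3.5 The Whole Verifier.**

**Theorem 3.1.** *From a circuit with $n$ gates and a bound $d$ on its depth, one can construct in logarithmic space a process with $n^{O(1)}$ nodes and horizon $O(d\log^3n)$. Its value is 1 if the circuit outputs 1, and at most $1/n$ otherwise.*

*Proof.* The verifier starts with the claim that the output coordinate of $x^{(d)}$ is 1. For $i=d-1,\dots,0$, it holds at most $h$ claims $\langle g_k,x^{(i+1)}\rangle=a_k$. Here the vectors $g_k$ are either the initial unit vector, or the rows of the fingerprint matrix of one stored tape. Let $x=x^{(i)}$.

By (2.2), the claims read $\langle u_k,x\rangle=a_k$ with $u_k=Q_{g_k}x$. The verifier makes a pass. All resulting claims are linear in $x$, and there are at most $17\Lambda+h\le21\Lambda$ of them. Write them as $\langle v_k,x\rangle=a'_k$. The vectors $v_k$ are now fixed. By Lemma 3.1 and Proposition 3.1, they are computable in logarithmic space from the circuit and $O(\log n)$ stored bits.

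The verifier makes a second pass, on these claims. It can itself evaluate the resulting claims about the vectors $Gv_k$, and it rejects if one of them is false. Otherwise it keeps the claims $G'x=y$ of the second pass and the tape defining this $G'$. It erases everything else except the counter $i$, which restores the form assumed above. At the end it checks the claims about the known vector $x^{(0)}$, and accepts if they are true.

At any moment, the configuration consists of a constant number of tapes, claim lists, counters and sets of refresh coins. Every transition is a composition of a constant number of log-space computations. So this is an open verifier, and it makes $O(d\log^3n)$ moves.

If the circuit outputs 1, an honest prover makes it accept with probability 1. If the circuit outputs 0, acceptance requires one of the $2d$ passes to turn a list with a false claim into a list of true claims. This has probability at most $2dn^{-3}\le1/n$. Now apply Proposition 2.1. □

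## 4 Reductions to LP Relaxations

The reductions of [13] start from a system

$$\sum_{i\in s}x_i=1\quad(s\in S),\qquad x\ge0, \tag{4.1}$$

in which $|s|\in\{1,3\}$ for all $s\in S$. We write $x(s)=\sum_{i\in s}x_i$ and $\operatorname{def}(x)=\sum_{s\in S}|x(s)-1|$. The *defect* $\Delta$ of the system is the minimum of $\operatorname{def}(x)$ over $x\ge0$.

**Proposition 4.1.** *From a process with $N$ nodes and horizon $H\ge1$, one can construct in logarithmic space a system (4.1) with $O(N)$ equations. It is feasible if the value is at most $\frac12$, and has defect $\Omega(1/H)$ if the value is 1.*

*Proof.* For each node $u$, introduce five variables and the equations

$$v_u+\bar v_u=1,\qquad p_u+\bar p_u=1,\qquad p^*_u+\bar p_u=1,\qquad p_u+p^*_u+\bar v_u=1.$$

Add the following equations, in which each occurrence of $z$ is a new slack variable:

- $\bar v_u+p_{u'}+p^*_{u''}=1$ for each chance node $u$;
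- $\bar v_u+v_{u'}+z=1$ and $\bar v_u+v_{u''}+z=1$ for each choice node $u$;
- $v_{\mathsf{acc}}=1$ and $v_{\mathsf{start}}+p_{\mathsf{acc}}+z=1$.

Finally, add a variable $o$ to every equation with two variables, and force it to zero by $o'=1$ and $o+o'+o''=1$.

If the value is at most $\frac12$, then $v_u=\operatorname{val}(u)$ and $p_u=p_u^*=v_u/2$ extend to a solution.

Conversely, let a nonnegative vector violate each equation by at most $\delta$. Then $p_u$ and $p_u^*$ are within $O(\delta)$ of $v_u/2$. Hence $v_u$ is at least the maximum or the average of $v_{u'}$ and $v_{u''}$, as in (2.1), minus $O(\delta)$. Induction from the sinks gives $v_{\mathsf{start}}\ge\operatorname{val}(\mathsf{start})-O(H\delta)$. We also have $v_{\mathsf{start}}\le\frac12+O(\delta)$. If the value is 1, then $\delta=\Omega(1/H)$. □

We consider the LP relaxations defined in [13, §3] for the weighted versions of six problems: set cover, set packing, metric facility location, maximum satisfiability, independent set (with clique constraints), and multiway cut with three terminals. The constructions below are from [13]. We only check that they preserve the defect. Let $c_i$ be the number of equations containing $x_i$. We assume $c_i\ge1$, and write $c=\max_ic_i$.

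**Proposition 4.2.** *For each of the six relaxations, one can construct from (4.1), in logarithmic space, an instance and a number $D=O(|S|)$ with the following properties. The optimal value is $D$ if (4.1) is feasible, and it always differs from $D$ by $\Omega(\Delta/c)$.*

*Proof.* In each case, a solution of (4.1) attains the bound given below.

*Set cover and set packing.* Take the objective $\sum_ic_ix_i=\sum_sx(s)$. Under the constraints $x(s)\ge1$ it equals $|S|+\operatorname{def}(x)$. Under $x(s)\le1$ it equals $|S|-\operatorname{def}(x)$.

*Facility location.* Facility $i$ has opening cost $c_i$. Connecting city $s$ to it costs 1 if $i\in s$, and 3 otherwise. These costs extend to a metric, with distance 2 within each side. If the facilities are opened to the extent $x$, then city $s$ pays at least $1+2\max\{0,1-x(s)\}$. The total cost is at least $2|S|+\operatorname{def}(x)$.

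*Maximum satisfiability.* For each $s$, take the disjunction of its variables with weight 2, and the negation of each of them with weight 1. The relaxed objective is

$$\sum_s\big(2\min\{1,x(s)\}+|s|-x(s)\big)=\sum_s(1+|s|)-\operatorname{def}(x).$$

*Independent set.* The graph is the union of the cliques $\{(i,s):i\in s\}$ for $s\in S$ and $\{i,(i,s)\}$ for $i\in s\in S$. Every clique lies in a listed one. Weight each vertex by the number of listed cliques containing it. For an LP solution $\xi$, the objective is $\sum_s(1+|s|)$ minus the total slack of the listed cliques. This slack is at least $\operatorname{def}(x)$, where $x_i=1-\xi_i$.

*Multiway cut.* Each equation with three variables becomes a vertex, whose three LP coordinates sum to 1. Permuting and combining the gadgets of [13, Propositions 3.8–3.10] gives a fixed finite list of gadgets. Each of them can attain its minimum exactly when one prescribed equation holds: either two coordinates are equal, or one coordinate is 1. Use them to chain together the coordinates that represent the same variable, and to impose the equations with one variable. Let $D$ be the sum of their minima. By Hoffman's error bound [8], the excess cost of a gadget is at least a constant times the violation of its equation. Reading each $x_i$ from one of its representatives gives a vector $x$ with $\operatorname{def}(x)$ at most $O(c)$ times the total excess. □

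## 5 Final Hardness Results

The main results now follow from §3 and §4. All reductions use logarithmic space.

**Theorem 5.1.** *Fix $0<\eta<1$. For processes with $N$ nodes and horizon at most $N^\eta$, it is P-complete to distinguish value 1 from value at most $\eta$. For the same processes, it is P-hard to find a policy whose probability of reaching $\mathsf{acc}$ is within $\frac14$ of the optimum.*

*Proof.* The value is computable in polynomial time by (2.1). For hardness, apply Theorem 3.1 with $d=n$ and $n$ large. Then add unreachable nodes leading to $\mathsf{rej}$ until the horizon is at most $N^\eta$.

For policies, add a new start node before padding. It is a choice between the old start and a chance node with successors $\mathsf{acc}$ and $\mathsf{rej}$. If $n>4$, a policy within $\frac14$ of the optimum chooses the old start exactly when the circuit outputs 1. □

In the language of interactive proofs, §3.5 and Proposition 2.1 show that P is exactly the class of languages with polynomial-time open verifiers of bounded error.

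**Theorem 5.2.** *Fix $\eta>0$. Consider discounted MDPs with $N$ states, two actions, transition probabilities in $\{0,\frac12,1\}$, rewards in $\{0,1\}$, and a discount factor $\kappa$ with $1/(1-\kappa)\le N^\eta$. It is P-hard to approximate the optimal discounted reward $V$ from the start state within additive error $\frac14(1-\kappa)^{-1}$.*

*Proof.* Take the process of Theorem 3.1, with horizon at most $H$. Make the sinks absorbing, and give reward 1 only at $\mathsf{acc}$. Then $(1-\kappa)V$ lies between $\kappa^H$ times the value and the value itself. For $\kappa=1-1/(4H)$, it is either at least $\frac34$ or at most $1/n<\frac14$. Pad with unreachable states. □

**Theorem 5.3.** *The following statements are equivalent.*

(a) *There is $\gamma\in(0,1)$ such that, for every $\eta>0$, the value of a process with $N$ nodes and horizon at most $H$ can be approximated within $\frac14$ in parallel time $H^{1-\gamma}N^\eta$.*

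(b) *For every $\eta>0$, every problem in P has parallel time $n^\eta$ on inputs of length $n$.*

*Proof.* Statement (b) implies (a), since deciding whether the value is at least $\frac12$ is in P.

Assume (a), and fix a problem in P. Let $\theta$ be the infimum of the positive exponents $\theta'$ for which the problem has parallel time $n^{\theta'}$. It is finite. Suppose that $\theta>0$, and choose a rational $\theta'>\theta$ with $(1-\gamma)\theta'<\theta$.

Apply Theorem 3.1 to the uniform circuits of depth $O(n^{\theta'})$, with the input bits as constant gates. This gives processes with $N\le n^a$ for some constant $a$, and with $H=O(n^{\theta'}\log^3n)$. A log-space reduction has parallel time $\log^2n$. So, by (a), the problem has parallel time

$$n^{(1-\gamma)\theta'+a\eta}\log^3n$$

for every $\eta>0$. For small $\eta$, this contradicts the definition of $\theta$. □

**Theorem 5.4.** *Fix $\eta>0$. For each of the six LP relaxations of §4, it is P-hard to approximate the optimal value of an instance of size $M$ with relative error $M^{-\eta}$.*

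*Proof.* Theorem 3.1 and Proposition 4.1 give a system (4.1) of size $n^{O(1)}$. Depending on the output of the circuit, it is either feasible or has defect at least $n^{-O(1)}$. Taking $k$ disjoint copies multiplies both $|S|$ and $\Delta$ by $k$, and leaves $c$ unchanged. Proposition 4.2 then gives an instance of size $M\ge k$ with relative gap at least $n^{-a}$, where the constant $a$ does not depend on $k$. For a large enough polynomial $k$ we have $M^{-\eta}<n^{-a}/4$, so the approximation determines the output of the circuit. □

## References

[1] Noga Alon, Oded Goldreich, Johan Håstad, and René Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3(3):289–304, 1992.

[2] Anne Condon. The complexity of space bounded interactive proof systems. In *Complexity Theory: Current Research*. Cambridge University Press, 1993.

[3] Jelena Diakonikolas and Guy Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

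[4] Uriel Feige, Prabhakar Raghavan, David Peleg, and Eli Upfal. Computing with noisy information. *SIAM J. on Computing*, 23(5):1001–1018, 1994.

[5] Lance Fortnow and Carsten Lund. Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*, 113(1):55–73, 1993.

[6] Shafi Goldwasser, Yael Tauman Kalai, and Guy N. Rothblum. Delegating computation: Interactive proofs for muggles. *J. of ACM*, 62(4), Article 27, 2015.

[7] Raymond Greenlaw, H. James Hoover, and Walter L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory.* Oxford University Press, 1995.

[8] Alan J. Hoffman. On approximate solutions of systems of linear inequalities. *J. of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[9] Yael Tauman Kalai, Ran Raz, and Oded Regev. On the space complexity of linear programming with preprocessing. In *Innovations in Theoretical Computer Science (ITCS)*, 2016.

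[10] Michael Luby and Noam Nisan. A parallel approximation algorithm for positive linear programming. In *ACM Symp. on Theory of Computing (STOC)*, pages 448–457, 1993.

[11] Carsten Lund, Lance Fortnow, Howard Karloff, and Noam Nisan. Algebraic methods for interactive proof systems. *J. of ACM*, 39(4):859–868, 1992.

[12] Christos H. Papadimitriou and John N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[13] Daniel Průša and Tomáš Werner. LP relaxations of some NP-hard problems are as hard as any LP. In *ACM-SIAM Symp. on Discrete Algorithms (SODA)*, 2017.

[14] Luca Trevisan and Fatos Xhafa. The parallel complexity of positive linear programming. *Parallel Processing Lett.*, 8(4):527–533, 1998.
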